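# Cost of a Wrong Starting Penalty in the Alternating Direction Method for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adaptive rules are meant to make the alternating direction method insensitive to its starting penalty. We determine how far this is possible in the worst case over monotone variational inequalities, for a single run with relaxation factor one. Suppose that the ratio of the initial dual and primal errors is known only up to a factor $K$, and that the starting penalty is fixed in advance. We count the iterations until both residuals, measured relative to these errors, are at most $\epsilon$. For all sufficiently small $\epsilon$, the best attainable count has order $K/\epsilon^2$ if the relative changes of the penalty are bounded by a given summable sequence, $K^{2/3}/\epsilon^2$ if the penalty may move in one prescribed direction only, and $K^{1/2}/\epsilon^2$ if it is unrestricted. The lower bounds use affine problems of dimension six and hold even if all penalties after the first are chosen with full knowledge of the problem. The first of them also holds for linear programs. The upper bounds are attained by predetermined sequences.

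**Key Words.** Monotone variational inequalities, alternating direction method, variable penalty parameters, lower complexity bounds, adiabatic invariants.

## 1. Introduction

Let $\mathscr X$ and $\mathscr Y$ be closed convex subsets of Euclidean spaces, and let $f$ and $g$ be monotone operators on them. The separable variational inequality with constraint $Ax+By=b$ asks for $w^*=(x^*,y^*,\lambda^*)$, with $x^*\in\mathscr X$ and $y^*\in\mathscr Y$, such that, for all $x\in\mathscr X$ and $y\in\mathscr Y$,

$$(x-x^*)^T[f(x^*)-A^T\lambda^*]\ge0,\qquad (y-y^*)^T[g(y^*)-B^T\lambda^*]\ge0,\qquad Ax^*+By^*=b. \tag{1}$$

We study the alternating direction method (Ref. 1) with relaxation factor one and positive penalties $\beta_1,\beta_2,\dots$. Starting from $y^0\in\mathscr Y$ and $\lambda^0$, it computes $x^k\in\mathscr X$, $y^k\in\mathscr Y$, and $\lambda^k$ from

$$(x-x^k)^T\{f(x^k)-A^T[\lambda^{k-1}-\beta_k(Ax^k+By^{k-1}-b)]\}\ge0,\qquad\forall x\in\mathscr X, \tag{2}$$

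$$(y-y^k)^T\{g(y^k)-B^T[\lambda^{k-1}-\beta_k(Ax^k+By^k-b)]\}\ge0,\qquad\forall y\in\mathscr Y, \tag{3}$$

$$\lambda^k=\lambda^{k-1}-\beta_k(Ax^k+By^k-b). \tag{4}$$

Monotone penalty sequences were analyzed in Refs. 2–3. He, Yang, and Wang (Ref. 4) let the penalty move both ways so as to balance the residuals, with its relative changes bounded by a summable sequence. They compared constant, increasing, decreasing, and two-sided penalties on a test problem. The iteration count of the two-sided rule hardly changed when $\beta_1$ or the scale of the objective was varied over many orders of magnitude. This raises the question of how much of that insensitivity any penalty rule can guarantee.

The known estimates do not answer it. Let $\beta^*$ be the ratio of the initial dual and primal errors, and suppose that $\beta_1$ misses $\beta^*$ by a factor $\mu\ge1$. For a constant penalty, the standard residual estimate (Ref. 5) gives relative accuracy $\epsilon$ in $O(\mu^2/\epsilon^2)$ iterations, and its order in $\epsilon$ is sharp (Refs. 6–7). The argument of Ref. 4 pays for every change of the penalty. Applied to a passage from $\beta_1$ to $\beta^*$, it gives $O(\mu^2/\epsilon^2)$ again. The analyses in Refs. 8–10 also rest on summable changes. Xiao and Razaviyayn (Ref. 11) allow nonsummable changes for convex programs; their residual bound involves the total variation of $\log\beta_k$, the extreme penalties, and assumed bounds on the iterates. Wohlberg (Ref. 12) showed that residual balancing is not invariant under scaling and proposed relative residuals. We know of no earlier lower bound on the cost of the starting penalty that is valid for every subsequent choice of penalties.

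In this paper, we show that one iteration with a wrong penalty can force $\Omega(\mu/\epsilon^2)$ further iterations, whatever penalties follow. Under the safeguard of Ref. 4, the bound rises to $\Omega(\mu^2/\epsilon^2)$ for small $\epsilon$. We also show that, for small $\epsilon$, a slowly varying penalty attains $O(\mu/\epsilon^2)$. If $\beta^*$ is known only to lie in $[1,K]$, these results lead to Table 1.

Table 1. Optimal worst-case iteration counts for one run of (2)–(4), with $\beta_1$ fixed in advance and $\epsilon$ sufficiently small.

| Admissible penalty sequences | Iterations |
|---|---|
| Constant, or with a given summable bound on the relative changes | $\Theta(K/\epsilon^2)$ |
| Nondecreasing only, or nonincreasing only | $\Theta(K^{2/3}/\epsilon^2)$ |
| Unrestricted | $\Theta(K^{1/2}/\epsilon^2)$ |

Our examples use slow rotations, as in Refs. 6–7, and the partial inverse of Spingarn (Ref. 13). Two further ideas come from mechanics (Ref. 14): the conservation of phase area, and the adiabatic invariance of the action of an oscillator. Adiabatic theorems for linear contracting evolutions are given in Ref. 15. Here, we construct a substitute for the action that works for arbitrary nonlinear monotone operators.

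Section 2 defines the accuracy measure and the classes of sequences. Section 3 contains the lower bounds, and Section 4 treats slowly varying penalties. The two are combined in Section 5. All vector norms are Euclidean, and $P_{\mathscr X}$ is the projection on $\mathscr X$.

## 2. Accuracy Measure and Classes of Penalty Sequences

As in Ref. 4, the error of $w=(x,y,\lambda)$ is measured by the vector $e(w)$ with components

$$e_x(w)=x-P_{\mathscr X}[x-f(x)+A^T\lambda],\quad e_y(w)=y-P_{\mathscr Y}[y-g(y)+B^T\lambda],\quad e_\lambda(w)=Ax+By-b.$$

By (3)–(4), $e_y(w^k)=0$ for $k\ge1$. We make two standing assumptions.

**Assumption A1.** Problem (1) has a solution $w^*$ for which

$$D_y:=\|B(y^0-y^*)\|>0,\qquad D_\lambda:=\|\lambda^0-\lambda^*\|>0.$$

**Assumption A2.** Subproblems (2) and (3) have solutions, which are computed exactly.

An *instance* consists of a problem, a starting point, and such a solution $w^*$. We put

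$$\beta^*=D_\lambda/D_y,\qquad \mu(\beta)=\max\{\beta/\beta^*,\ \beta^*/\beta\},\qquad \mu=\mu(\beta_1).$$

Multiplying $f$, $g$, and $\lambda^0$ by a positive factor multiplies $\beta^*$ by that factor. Thus, an unknown $\beta^*$ models the unknown scale in Section 5.2 of Ref. 4.

**Definition 2.1.** The iterate $w^k$, $k\ge1$, is an *$\epsilon$-solution* if

$$\|e_\lambda(w^k)\|\le\epsilon D_y,\qquad \|e_x(w^k)\|\le\epsilon\|A\|D_\lambda. \tag{5}$$

The first such $k$ is denoted by $N(\epsilon)$, with $N(\epsilon)=\infty$ if there is none.

When $D_y=D_\lambda=\|A\|=1$, condition (5) is the usual stopping test $\|e(w^k)\|\le\epsilon$, up to a factor $\sqrt2$. In general, it is the accuracy guaranteed within $O(\epsilon^{-2})$ iterations by the constant penalty $\beta^*$. We do not require that the method be able to verify it.

We consider the following classes of positive sequences.

**Class P1.** For a given nonnegative summable sequence $\tau=\{\tau_k\}$, all sequences with

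$$(1+\tau_k)^{-1}\le\beta_{k+1}/\beta_k\le1+\tau_k,\qquad k\ge1. \tag{6}$$

**Classes P2$^+$ and P2$^-$.** All nondecreasing sequences and all nonincreasing sequences, respectively.

**Class P3.** All sequences.

Class P1 contains the constant sequences and everything that Strategies S1–S3 of Ref. 4 can generate with the given $\tau$. Strategies S1 and S2 stay in P2$^+$ and P2$^-$, respectively, however $\tau$ is chosen.

## 3. Lower Bounds

All our examples reduce to the following recurrence for $a^k,t^k\in\mathscr R^2$:

$$a^k=a^{k-1}-h_k\sigma_k\Theta t^k,\qquad t^k=t^{k-1}+(h_k/\sigma_k)\Theta a^k. \tag{7}$$

Here, $0<h_k\le1$, $\sigma_k>0$, and $\Theta$ is a positive diagonal matrix. In complex notation, (7) reads

$$(I-ih_k\Theta)(a^k+i\sigma_kt^k)=a^{k-1}+i\sigma_kt^{k-1}, \tag{8}$$

and hence

$$\|a^k\|^2+\sigma_k^2\|t^k\|^2\le\|a^{k-1}\|^2+\sigma_k^2\|t^{k-1}\|^2. \tag{9}$$

**Lemma 3.1.** Let $0<\delta\le1$ and $0<\epsilon\le1/100$. Assume one of the following:

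(i) $\Theta=\theta I$ with $\theta=10\epsilon\sqrt\delta$, and $|\det(a^0,t^0)|\ge1/10$.

(ii) $\Theta=\theta I$ with $\theta=100\epsilon\delta$, $|\det(a^0,t^0)|\ge1/10$, and $\|t^k\|\le2$ for all $k$.

(iii) $\Theta=\operatorname{diag}(\theta,2\theta)$ with $\theta=100\epsilon\delta$, $t^0=0$, the two entries of $a^0$ are equal, and $\|a^0\|\ge1/5$. Moreover, $\{\sigma_k\}$ satisfies (6), and $\epsilon\le\epsilon_0(\tau)$, where $\epsilon_0(\tau)>0$ depends only on $\tau$.

Then, no index $1\le k\le1/(4\theta^2)$ satisfies both

$$\theta\|a^k\|\le2\epsilon\delta\quad\text{and}\quad\theta\|t^k\|\le3\epsilon. \tag{10}$$

In case (iii), we also have $\|a^k\|\le2\|a^0\|$ for all $k$.

**Proof.** If $\Theta=\theta I$, then (7) gives

$$\det(a^{k-1},t^{k-1})=(1+\theta^2h_k^2)\det(a^k,t^k),$$

whatever the value of $\sigma_k$. For $k\le1/(4\theta^2)$, it follows that $\|a^k\|\|t^k\|\ge e^{-1/4}/10>0.07$. On the other hand, (10) bounds this product by $0.06$ in case (i) and by $0.04$ in case (ii).

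In case (iii), let $C_p=\prod_k(1+\tau_k)$, and let $\alpha$ be the common entry of $a^0$. Consider one coordinate $\zeta_k$ of $a^k+i\sigma_kt^k$, with frequency $\omega\in\{\theta,2\theta\}$. Put $\sigma_0=\sigma_1$. By (8),

$$(1-i\omega h_k)\zeta_k=\zeta_{k-1}+i(\sigma_k/\sigma_{k-1}-1)\operatorname{Im}\zeta_{k-1},\qquad\zeta_0=\alpha. \tag{11}$$

Thus, $|\zeta_k|\le C_p|\alpha|$. The imaginary part of (11) is

$$\operatorname{Im}\zeta_k=(\sigma_k/\sigma_{k-1})\operatorname{Im}\zeta_{k-1}+\omega h_k\operatorname{Re}\zeta_k,$$

so that $|\operatorname{Im}\zeta_k|\le2\theta kC_p^2|\alpha|$. Using both bounds in (11), we get

$$\Big|\zeta_k-\alpha\prod_{j=1}^k(1-i\omega h_j)^{-1}\Big|\le\eta(\theta)|\alpha|,\qquad \eta(\theta):=C_p^2\sum_{j\ge1}\tau_j\min\{1,2\theta j\}. \tag{12}$$

By dominated convergence, $\eta(\theta)\to0$ as $\theta\to0$. Since $\theta\le100\epsilon$, we can choose $\epsilon_0(\tau)$ so that $\theta\le1/10$ and $\eta(\theta)\le1/10$. Then, (12) gives $\|a^k\|\le2\|a^0\|$.

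For $k\le1/(4\theta^2)$, the product in (12) has modulus at least $e^{-1/2}>0.6$. Its arguments for the two frequencies are

$$\psi_1=\sum_{j\le k}\arctan(\theta h_j),\qquad\psi_2=\sum_{j\le k}\arctan(2\theta h_j).$$

Since $|\arctan2s-2\arctan s|\le2s^3$ for $s\ge0$, we have $|\psi_2-2\psi_1|\le\theta/2\le0.05$. One of $|\cos\psi_1|$ and $|\cos2\psi_1|$ is at least $1/2$. Hence, one of $|\cos\psi_1|$ and $|\cos\psi_2|$ is at least $0.45$. Taking real parts in (12), we obtain

$$\|a^k\|\ge(0.6\cdot0.45-0.1)|\alpha|\ge0.17/(5\sqrt2)>0.02=2\epsilon\delta/\theta,$$

which contradicts (10). □

To realize (7), we use a partial inverse. Let $p,s\in\mathscr R^{d_1}$, $q,r\in\mathscr R^{d_2}$, and $d=d_1+d_2$. A linear subspace $T$ of quadruples $(p,q,s,r)$ is called *skew* if $\dim T=d$ and $p^Ts+q^Tr=0$ on $T$. We write $(s,r)\in T(p,q)$ for membership in $T$.

**Lemma 3.2.** Let $T$ be skew, and suppose that $(0,0)\in T(p,q)$ only for $(p,q)=0$. Let $p^0$ and $q^0$ be nonzero. There is an instance with $x,y\in\mathscr R^d$, subspaces $\mathscr X$ and $\mathscr Y$, linear operators, a unique solution, $D_y=\|p^0\|$, and $D_\lambda=\|q^0\|$, which has the following properties for every penalty sequence. The iterates are $y^k=(p^k,0)$ and $\lambda^k=(0,q^k)$, where

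$$\big(\beta_k(p^{k-1}-p^k),\ (q^{k-1}-q^k)/\beta_k\big)\in T(p^k,q^k). \tag{13}$$

If $w^k$ is an $\epsilon$-solution, then some $(p,q,s,r)\in T$ satisfies

$$\max\{\|p-p^k\|,\|r\|\}\le\epsilon D_y,\qquad\max\{\|q-q^k\|,\|s\|\}\le\epsilon D_\lambda. \tag{14}$$

**Proof.** Let $\Gamma$ consist of the pairs $x=(p,r)$, $\xi=(s,q)$ with $(s,r)\in T(p,q)$, and let $\mathscr X$ be the subspace of all $x$ that occur. We have $x^T\xi=0$ on $\Gamma$. By polarization, $\{\xi\mid(0,\xi)\in\Gamma\}\subset\mathscr X^\perp$, and equality holds because $\dim\Gamma=d$. Therefore,

$$\Gamma=\{(x,\xi)\mid x\in\mathscr X,\ \xi\in f(x)+\mathscr X^\perp\}$$

for a linear map $f:\mathscr X\to\mathscr X$ with $x^Tf(x)=0$. In particular, $f$ is monotone.

Take $\mathscr Y=\mathscr R^{d_1}\times\{0\}$, $g=0$, $A=I$, $B=-I$, and $b=0$. Then, (1) means that $(x^*,\lambda^*)\in\Gamma$, $x^*=y^*\in\mathscr Y$, and $\lambda^*\perp\mathscr Y$. This forces $r=0$ and $s=0$, so $w^*=0$ is the only solution.

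The subproblems are linear and strongly monotone, hence uniquely solvable. Suppose that $y^{k-1}$ and $\lambda^{k-1}$ have the stated form, and write $x^k=(p^k,r^k)$. By (3)–(4), $\lambda^k\perp\mathscr Y$. Hence, $y^k=(p^k,0)$ and $\lambda^k=(0,q^k)$, with $q^k=q^{k-1}-\beta_kr^k$. Now, (2) is exactly (13).

Finally, $e_x(w^k)=P_{\mathscr X}[f(x^k)-\lambda^k]$, so that $(x^k,\lambda^k+e_x(w^k))\in\Gamma$. Writing $e_x(w^k)=(e',e'')$, we get $(e',r^k)\in T(p^k,q^k+e'')$. Since $\|r^k\|=\|e_\lambda(w^k)\|$, this proves (14). □

**Theorem 3.1.** Let $D_y,D_\lambda,\beta_1>0$ and $0<\epsilon\le1/100$ be given. For each class below, there is an instance with these values of $D_y$ and $D_\lambda$, with $x,y\in\mathscr R^6$, linear operators on subspaces, and a unique solution, on which every sequence of the class that starts with $\beta_1$ obeys the stated bound.

(a) For Class P3, $N(\epsilon)>\mu/(20\epsilon)^2$.

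(b) For Class P2$^+$ if $\beta_1\ge\beta^*$, and for Class P2$^-$ if $\beta_1\le\beta^*$, $N(\epsilon)>\mu^2/(200\epsilon)^2$.

(c) For Class P1, provided that $\epsilon\le\epsilon_0(\tau)$, $N(\epsilon)>\mu^2/(200\epsilon)^2$.

**Proof.** The hypotheses of Lemma 3.2, the relations (13)–(14), and the number $\mu$ are preserved by two transformations. The first multiplies $(p,r)$ by $c_1>0$, $(q,s)$ by $c_2>0$, and every $\beta_k$ by $c_2/c_1$. The second exchanges $(p,s,D_y)$ with $(q,r,D_\lambda)$ and replaces $\beta_k$ by $1/\beta_k$. It preserves P1 and exchanges P2$^+$ with P2$^-$. Thus, we may assume that

$$\beta_1=1,\qquad D_y=1,\qquad D_\lambda=\delta:=1/\mu,$$

and that the class in (b) is P2$^+$.

For (a), (b), (c), choose $\Theta$ as in (i), (ii), (iii) of Lemma 3.1, respectively. Write $p=(t,a)$ and $s=(s',s'')$, with all of $t,a,q,s',s'',r$ in $\mathscr R^2$. Define $T$ by

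$$q=a,\qquad s'=-\Theta a,\qquad s''+r=\Theta t. \tag{15}$$

This subspace is skew, with $d=6$. If $s=0$ and $r=0$, then $p=0$ and $q=0$.

Let $p^0=(t^0,\bar a)$, and put $a^0=(\bar a+q^0)/2$. For $k\ge1$, we have $p^k=(t^k,a^k)$ and $q^k=a^k$, and (13) becomes

$$(\beta_k+1/\beta_k)(a^{k-1}-a^k)=\Theta t^k,\qquad\beta_k(t^k-t^{k-1})=\Theta a^k.$$

For $k=1$, this uses $\beta_1=1$. These equations are (7), with

$$h_k=(1+\beta_k^2)^{-1/2},\qquad\sigma_k=\beta_k(1+\beta_k^2)^{-1/2}.$$

The ratio $\sigma_{k+1}/\sigma_k$ lies between $1$ and $\beta_{k+1}/\beta_k$. Hence, $\{\sigma_k\}$ inherits both monotonicity and (6) from $\{\beta_k\}$.

If $w^k$ is an $\epsilon$-solution, then (14)–(15) give vectors $a,t$ with

$$\|a-a^k\|\le\epsilon\delta,\qquad\theta\|a\|\le\epsilon\delta,\qquad\|t-t^k\|\le\epsilon,\qquad\theta\|t\|\le2\epsilon.$$

Since $\theta\le1$, this implies (10). It remains to choose starting points to which Lemma 3.1 applies.

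For (a) and (b), take $t^0=(1/\sqrt2,0)$, $\bar a=(0,1/\sqrt2)$, and $q^0=(0,\delta)$. Then, $|\det(a^0,t^0)|\ge1/4$. In (b), $\{\sigma_k\}$ is nondecreasing. Dividing (9) by $\sigma_k^2$ and iterating, we get $\|t^k\|^2\le2\|a^0\|^2+\|t^0\|^2\le4$.

For (c), take $t^0=0$, $\bar a=(1,1)/\sqrt2$, and $q^0=\delta\bar a$. Then, $a^0$ has equal entries and $\|a^0\|\ge1/2$.

In each case, Lemma 3.1 gives $N(\epsilon)>1/(4\theta^2)$, which is the stated bound. □

The mechanism is visible in (15). Through the equation $q=a$, the first iteration turns part of the primal error into a dual error of order one, although the initial dual error was only $\delta$. Afterwards, the two errors span an area that no penalty can shrink quickly.

The operator in this example is not a gradient. For two of the bounds, an inequality constraint that is active only in the first iteration has the same effect.

**Theorem 3.2.** Let the data be as in Theorem 3.1. The bound in (c) also holds for a linear program with $x,y\in\mathscr R^5$, where $w^*$ is the solution nearest to the starting point. The same is true of the bound in (a), restricted to P2$^+$ if $\beta_1\le\beta^*$ and to P2$^-$ if $\beta_1\ge\beta^*$.

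**Proof.** We use the constraint $x-y=0$, polyhedral cones $\mathscr X$ and $\mathscr Y$, $f=0$, and a constant $g$. The subproblems are projections and have unique solutions. Condition (2) says that

$$\xi^k:=\lambda^{k-1}-\beta_k(x^k-y^{k-1})$$

lies in the polar cone $\mathscr X^\circ$ and is orthogonal to $x^k$. Since $\lambda+e_x(w)=(x+\lambda)-P_{\mathscr X}[x+\lambda]\in\mathscr X^\circ$, an $\epsilon$-solution satisfies

$$\|x^k-y^k\|\le\epsilon D_y,\qquad\operatorname{dist}(\lambda^k,\mathscr X^\circ)\le\epsilon D_\lambda. \tag{16}$$

The iteration and (16) are preserved when $(x,y)$ and $(\lambda,g)$ are scaled separately and the penalties are scaled accordingly. Thus, we may assume that $\beta_1=1$ and that $(D_y,D_\lambda)$ is $(\delta,1)$ or $(1,\delta)$, with $\delta=1/\mu$.

For the bound in (a), take $\Theta$ as in Lemma 3.1(i), with

$$u=(1/4,0),\qquad t^0=(0,1/\sqrt2),\qquad\ell=1/\sqrt2.$$

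For the bound in (c), take $\Theta$ as in Lemma 3.1(iii), with

$$u=(1,1)/(4\sqrt2),\qquad t^0=0,\qquad\ell=1.$$

In both cases, put

$$\nu=\frac{\ell+\delta}{1+u^T(I+\Theta^2)^{-1}u},\qquad a^0=-\nu u.$$

Then, $(16/17)(\ell+\delta)\le\nu\le2$ and $\nu-\delta>1/2$. The conditions of Lemma 3.1 on $a^0$ and $t^0$ follow.

Define $a^k,t^k$ by (7) with $h_k=1$, taking $\sigma_k=1/\beta_k$ in Case 1 below and $\sigma_k=\beta_k$ in Case 2. We have $\|a^k\|\le2$. For (a), this follows from (9), because $\{\sigma_k\}$ is nonincreasing. For (c), it follows from Lemma 3.1. Since also $(I+\Theta^2)a^1=a^0-\Theta t^0$, we get

$$\ell+\delta-\nu+u^Ta^1=0,\qquad\delta-\nu+u^Ta^k<0\quad(k\ge1). \tag{17}$$

Let $\iota_1=1$ and $\iota_k=0$ for $k\ge2$. Vectors below lie in $\mathscr R\times\mathscr R^2\times\mathscr R^2$.

*Case 1:* $(D_y,D_\lambda)=(\delta,1)$. Take $g=0$, $\mathscr Y=\mathscr R\times\mathscr R^2\times\{0\}$, and

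$$\mathscr X=\{(c,a,-\Theta a)\mid c+u^Ta\le0\},\qquad\mathscr X^\circ=\{(c,cu+\Theta t,t)\mid c\ge0\}.$$

Start from $y^0=(\delta,0,0)$ and $\lambda^0=(\ell,0,t^0)$. The solutions are $x=y=(c,0,0)$, $c\le0$, with $\lambda=0$, so the nearest one is $w^*=0$. By (7) and (17), the vectors

$$x^k=(\delta-\nu+\iota_k\ell,\ a^k,\ -\Theta a^k),\qquad\xi^k=(\iota_k\nu,\ \iota_k\nu u+\Theta t^k,\ t^k),$$

$$y^k=(\delta-\nu,a^k,0),\qquad\lambda^k=(0,0,t^k)$$

satisfy (2)–(4). The first inequality in (16) gives $\theta\|a^k\|\le\epsilon\delta$. The second gives a vector $t$ with $\|\Theta t\|\le5\epsilon/4$ and $\|t-t^k\|\le\epsilon$. Hence, (16) implies (10).

*Case 2:* $(D_y,D_\lambda)=(1,\delta)$. Take $g=(2,0,0)$, $\mathscr Y=\mathscr R_+\times\mathscr R^2\times\{0\}$, and

$$\mathscr X=\{(c,t,cu+\Theta t)\mid c\ge0\},\qquad\mathscr X^\circ=\{(c,-\Theta a,a)\mid c+u^Ta\le0\}.$$

Start from $y^0=(\ell,t^0,0)$ and $\lambda^0=(\delta,0,0)$. The solutions are $x=y=0$ with $\lambda=(c,0,0)$, $-2\le c\le0$, so again $w^*=0$. By (7), (17), and $\nu\le2$, the vectors

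$$x^k=(\iota_k\nu,\ t^k,\ \iota_k\nu u+\Theta t^k),\qquad\xi^k=(\delta-\nu+\iota_k\ell,\ -\Theta a^k,\ a^k),$$

$$y^k=(0,t^k,0),\qquad\lambda^k=(\delta-\nu,0,a^k)$$

satisfy (2)–(4). The first inequality in (16) fails for $k=1$ and gives $\theta\|t^k\|\le\epsilon$ for $k\ge2$. The second gives $\theta\|a^k\|\le2\epsilon\delta$. Again, (16) implies (10).

In both cases, Lemma 3.1 gives $N(\epsilon)>1/(4\theta^2)$. □

**Remark 3.1.** Subtracting $y^0$ from $x$ and $y$, and $\lambda^0$ from $\lambda$, turns each example into an affine problem with starting point zero and the same residuals. Thus, the bounds also apply to the starting point used in Ref. 4.

## 4. Slowly Varying Penalty Parameters

We now return to an arbitrary instance. For any sequence $\{z^k\}$, write $\dot z^k=z^{k-1}-z^k$. Put

$$v^k=b-By^k,\qquad v^*=b-By^*,\qquad r^k=\dot\lambda^k/\beta_k,\qquad s^k=\beta_k\dot v^k,$$

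$$\rho_k=\beta_k\|\dot v^k\|^2+\|\dot\lambda^k\|^2/\beta_k,\qquad E_k(\beta)=\beta\|v^k-v^*\|^2+\|\lambda^k-\lambda^*\|^2/\beta,$$

and

$$E:=E_0(\beta_1)\le2\mu D_yD_\lambda. \tag{18}$$

The first lemma collects standard facts; compare Sections 3–4 of Ref. 4.

**Lemma 4.1.** For all $k,l\ge1$,

$$(v^l-v^k)^T(s^l-s^k)+(\lambda^l-\lambda^k)^T(r^l-r^k)+(r^l-r^k)^T(s^l-s^k)\ge0. \tag{19}$$

Moreover, $E_1(\beta_1)\le E$ and, for $k\ge2$,

$$(\dot v^k)^T\dot\lambda^k\le0,\qquad E_k(\beta_k)\le E_{k-1}(\beta_k)-\rho_k. \tag{20}$$

Finally, $w^k$ is an $\epsilon$-solution whenever

$$\rho_k\le\epsilon^2D_yD_\lambda/\mu(\beta_k). \tag{21}$$

**Proof.** We have $Ax^k=v^k+r^k$. The vectors in square brackets in (2) and (3) are $\lambda^k+s^k$ and $\lambda^k$. Thus, the monotonicity of $f$ and $g$ gives

$$(v^l-v^k+r^l-r^k)^T(\lambda^l-\lambda^k+s^l-s^k)\ge0,\qquad(v^l-v^k)^T(\lambda^l-\lambda^k)\le0.$$

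These inequalities yield (19) and the first part of (20). They remain true with $(v^l,\lambda^l,r^l,s^l)$ replaced by $(v^*,\lambda^*,0,0)$. Therefore,

$$E_{k-1}(\beta_k)-E_k(\beta_k)=\rho_k+2(v^k-v^*)^Ts^k+2(\lambda^k-\lambda^*)^Tr^k\ge\rho_k-2(\dot v^k)^T\dot\lambda^k.$$

The last expression is nonnegative for every $k$ and is at least $\rho_k$ for $k\ge2$.

By (2), $x^k=P_{\mathscr X}[x^k-f(x^k)+A^T(\lambda^k+s^k)]$, so that $\|e_x(w^k)\|^2\le\|A\|^2\|s^k\|^2\le\|A\|^2\beta_k\rho_k$. Also, $\|e_\lambda(w^k)\|^2=\|r^k\|^2\le\rho_k/\beta_k$. Hence, (21) implies (5). □

For a constant penalty, (20) gives $\sum_{k\ge2}\rho_k\le E$. By (18) and (21),

$$N(\epsilon)\le1+\lceil2\mu^2/\epsilon^2\rceil. \tag{22}$$

Our aim is to keep a bound of the form $\sum\rho_k\le CE$, with an absolute constant $C$, while the penalty travels arbitrarily far. Let $\varphi:[0,\infty)\to(0,\infty)$ be twice continuously differentiable, equal to $1$ on $[0,1]$, and constant on $[2,\infty)$. Let $M\ge1$ bound $\varphi$, $1/\varphi$, the absolute values of the first two derivatives of both, and $\exp\int_0^\infty|\varphi'|/\varphi$. For an integer $n\ge16$, take

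$$\beta_k=\beta_1\varphi(k/n). \tag{23}$$

Dividing $f$, $g$, the multipliers, and the penalties by $\beta_1$ divides both $\rho_k$ and $E$ by $\beta_1$. Hence, in the proofs of this section, we assume that $\beta_1=1$. The letter $C$ denotes absolute constants.

Let $m_k=\max\{\beta_{k+1}/\beta_k,\beta_k/\beta_{k+1}\}$. We have $E_k(\beta_{k+1})\le m_kE_k(\beta_k)$ and $\prod_km_k\le M$. Dividing (20) by $m_1\cdots m_{k-1}$ and summing gives $E_k(\beta_{k+1})\le ME$ and $\sum_{k\ge2}\rho_k\le ME$. Consequently,

$$\|v^k-v^*\|^2+\|\lambda^k-\lambda^*\|^2\le M^2E,\qquad\sum_{k\ge2}(\|\dot v^k\|^2+\|\dot\lambda^k\|^2)\le M^2E. \tag{24}$$

These are estimates of the type proved in Ref. 4. We use them only to control error terms.

The improvement comes from applying (19) to iterates that are far apart. Let $L=\lfloor n^{3/4}\rfloor$, and define

$$\pi_j=\frac1{j(j-1)},\qquad Q_k(z)=\sum_{j=2}^L\pi_j\|z^{k+j}-z^k\|^2,$$

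$$J_k=\beta_{k+1}Q_k(v)+Q_k(\lambda)/\beta_{k+1},$$

$$G_k=\sum_{j=2}^L\pi_j\big\|\beta_k^{1/2}(\dot v^{k+j}-\dot v^k)-\beta_k^{-1/2}(\dot\lambda^{k+j}-\dot\lambda^k)\big\|^2.$$

The quantity $J_k$ plays the role of the action. The weights $\pi_j$ are chosen so that the first-order effect of a change in the penalty cancels.

**Lemma 4.2.** There are numbers $\eta_k\ge0$ such that

$$J_k+G_k\le J_{k-1}+\eta_k\quad(2\le k\le2n),\qquad\sum_{k=2}^{2n}\eta_k\le CM^4n^{-3/4}E. \tag{25}$$

**Proof.** Let $(z^k,b_k)$ stand for either $(v^k,\beta_k)$ or $(\lambda^k,1/\beta_k)$. Put $\Delta_{kj}=z^{k+j}-z^k$ and $d_k(j)=\|\Delta_{kj}\|^2$. Expanding squares gives

$$2\Delta_{kj}^T(\dot z^{k+j}-\dot z^k)=d_{k-1}(j)-d_k(j)-\|\dot z^{k+j}-\dot z^k\|^2, \tag{26}$$

$$2\Delta_{kj}^T\dot z^{k+j}=d_k(j-1)-d_k(j)-\|\dot z^{k+j}\|^2. \tag{27}$$

Since $j\pi_j=1/(j-1)$, summation by parts gives

$$\sum_{j=2}^Lj\pi_j[d_k(j-1)-d_k(j)]=-Q_k(z)+d_k(1)-d_k(L)/L. \tag{28}$$

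By (23), $|b_{k+1}-b_k|\le M/n$, and the second differences of $\{b_k\}$ are bounded by $M/n^2$. Therefore,

$$b_{k+j}\dot z^{k+j}-b_k\dot z^k=b_k(\dot z^{k+j}-\dot z^k)+j(b_{k+1}-b_k)\dot z^{k+j}+R_{kj}\dot z^{k+j},$$

where $\pi_j|R_{kj}|\le M/(2n^2)$. Multiply by $2\pi_j\Delta_{kj}^T$ and sum over $j$. Applying (26) to the first term and (27)–(28) to the second, we obtain

$$2\sum_{j=2}^L\pi_j\Delta_{kj}^T(b_{k+j}\dot z^{k+j}-b_k\dot z^k)=b_kQ_{k-1}(z)-b_{k+1}Q_k(z)-b_kQ_k(\dot z)+\eta'_k, \tag{29}$$

where

$$|\eta'_k|\le\frac Mn\Big[\|\dot z^{k+1}\|^2+\frac{d_k(L)}L+\sum_{j=2}^L\frac{\|\dot z^{k+j}\|^2}{j-1}\Big]+\frac M{n^2}\sum_{j=2}^L\|\Delta_{kj}\|\,\|\dot z^{k+j}\|.$$

By (24), $\|\Delta_{kj}\|\le2M\sqrt E$ and $\sum_{k=2}^{2n}\|\dot z^{k+j}\|\le M\sqrt{2nE}$. Hence,

$$\sum_{k=2}^{2n}|\eta'_k|\le CM^3E\Big[\frac{\log n}n+\frac1L+\frac L{n^{3/2}}\Big]\le CM^3n^{-3/4}E. \tag{30}$$

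Next, for $l=k+j$, the last term of (19) equals

$$(\dot\lambda^l-\dot\lambda^k)^T(\dot v^l-\dot v^k)+(1-\beta_k/\beta_l)(\dot\lambda^l)^T\dot v^k+(1-\beta_l/\beta_k)(\dot\lambda^k)^T\dot v^l. \tag{31}$$

The two scalar coefficients are at most $M^2j/n$ in absolute value. Multiply the absolute values of the last two terms by $2\pi_j$, and sum over $2\le j\le L$ and $2\le k\le2n$. By (24) and the Cauchy–Schwarz inequality, the result is at most $CM^4E(\log n)/n$.

Now, multiply (19), with $l=k+j$, by $2\pi_j$ and sum over $j$. Use (29) for the first two terms and (31) for the third. Since

$$\beta_kQ_k(\dot v)+Q_k(\dot\lambda)/\beta_k-2\sum_{j=2}^L\pi_j(\dot\lambda^{k+j}-\dot\lambda^k)^T(\dot v^{k+j}-\dot v^k)=G_k,$$

we get $0\le J_{k-1}-J_k-G_k+\eta_k$, where $\eta_k$ is the sum of the absolute values of the error terms just estimated. □

The next lemma recovers the residual from $J_k$ and $G_k$.

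**Lemma 4.3.** Let $k\ge2$ and $1/2\le\beta_{k+1}/\beta_k\le2$. For every integer $m\ge1$ with $2m+1\le L$,

$$\rho_k\le64J_k/m+16mG_k. \tag{32}$$

**Proof.** Fix $k$, and put $z^l=\beta_k^{1/2}v^l-\beta_k^{-1/2}\lambda^l$ for all $l$. Then, $Q_k(z)\le4J_k$ and $Q_k(\dot z)=G_k$. By (20), $\rho_k\le\|\dot z^k\|^2$.

For $2\le l\le m+1$, we have $z^{k+l}-z^{k+l+m}=\sum_{j=l+1}^{l+m}\dot z^{k+j}$. Thus,

$$m\|\dot z^k\|\le\|z^{k+l}-z^k\|+\|z^{k+l+m}-z^k\|+\sum_{j=2}^{2m+1}\|\dot z^{k+j}-\dot z^k\|.$$

Sum over $l$ and apply the Cauchy–Schwarz inequality with $\sum_{j=2}^{2m+1}j(j-1)\le8m^3$. This gives

$$m^2\|\dot z^k\|\le(8m^3)^{1/2}\big[Q_k(z)^{1/2}+mQ_k(\dot z)^{1/2}\big].$$

Squaring yields (32). □

**Theorem 4.1.** There is an absolute constant $C_0$ such that, for every instance and every sequence (23) with $n\ge C_0M^{16}$,

$$\sum_{k=n+1}^{2n}\rho_k\le400E. \tag{33}$$

**Proof.** During the first $n$ iterations, the penalty equals $1$. By Lemma 4.1, $z^k=(v^k,\lambda^k)$ stays within $\sqrt E$ of $(v^*,\lambda^*)$ for $k\le n$, and $\sum_{k=2}^n\|\dot z^k\|^2\le E$. Hence, for $2\le j\le L$,

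$$\sum_{k=1}^{n-L}\|z^{k+j}-z^k\|^2\le\min\{4n,j^2\}E.$$

With $H=\lceil\sqrt{2n}\,\rceil$, it follows that

$$\sum_{k=1}^{n-L}J_k\le E\sum_{j\ge2}\pi_j\min\{4n,j^2\}\le[2(H-1)+4n/H]E\le4\sqrt{2n}\,E.$$

Thus, $J_{k_0}\le4\sqrt{2n}\,E/(n-L)$ for some $1\le k_0\le n-L$. Sum (25) from $k_0+1$ onward. The errors total at most $CC_0^{-1/4}E/\sqrt n$, and $4\sqrt2<6$. For $C_0$ large enough, we obtain

$$\max_{n<k\le2n}J_k\le6E/\sqrt n,\qquad\sum_{k=n+1}^{2n}G_k\le6E/\sqrt n.$$

For $C_0$ large enough, Lemma 4.3 also applies with $m=\lceil2\sqrt n\,\rceil$. Therefore,

$$\sum_{k=n+1}^{2n}\rho_k\le(6E/\sqrt n)(64n/m+16m)\le(384+96/\sqrt n)E\le400E.\qquad\square$$

**Remark 4.1.** The range and total variation of the penalty affect only the required length $n$, and not the constant in (33).

## 5. Optimal Iteration Counts

We apply Theorem 4.1 to sequences that visit a geometric grid of penalties and stay longer at the values farther from $\beta_1$.

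**Theorem 5.1.** There are absolute constants $c$ and $C_1$ with the following property. Let $\beta_1>0$, $\kappa\ge1$, and $0<\epsilon\le(2\kappa)^{-c}$. There are sequences in P2$^+$, P2$^-$, and P3, starting with $\beta_1$ and depending only on $\beta_1,\kappa,\epsilon$, for which $N(\epsilon)\le C_1\kappa/\epsilon^2$ on every instance with $\beta^*/\beta_1$ in

$$[\kappa^{-1/2},\kappa],\qquad[\kappa^{-1},\kappa^{1/2}],\qquad[\kappa^{-1},\kappa],$$

respectively.

**Proof.** Let $J=\lceil\log_2\kappa\rceil$ and $n=\lceil51200\,\kappa/\epsilon^2\rceil$. We use (23) with a function $\varphi$ that visits the levels $2^j$ in turn. For P2$^+$, the order is $j=1,\dots,J$. For P2$^-$, it is $j=-1,\dots,-J$. For P3, the first list is followed by the second.

Starting at time $1$, give level $j$ two consecutive intervals, each of length $\ell_j=2^{|j|-J-3}$. On the first, $\log\varphi$ moves from its previous value to $j\log2$ along a rescaled copy of a fixed smooth monotone function that is constant near both ends. On the second, $\varphi=2^j$. The total length is at most $1$, and $\varphi$ is kept constant afterwards.

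We have $2^{-J}\le\varphi\le2^J$, $\ell_j\ge2^{-J-2}$, and $2^J\le2\kappa$. The total variation of $\log\varphi$ is at most $3J\log2$. Hence, $M$ can be taken to be a fixed power of $2\kappa$, and $n\ge C_0M^{16}$ if $c$ is large enough.

If $\mu\le\sqrt\kappa$, then (22) shows that one of the first $n$ iterates is an $\epsilon$-solution. Otherwise, choose $j$ with the sign of $\log(\beta^*/\beta_1)$ and with $2^{|j|-1}<\mu\le2^{|j|}$. This level is visited, and $\mu(\beta_12^j)\le2$. Since $\ell_j\ge\mu/(16\kappa)$, at least $n\ell_j-1\ge n\mu/(32\kappa)$ indices $k\in(n,2n]$ have $\beta_k=\beta_12^j$. By (18) and (33), one of them satisfies

$$\rho_k\le800\mu D_yD_\lambda\cdot\frac{32\kappa}{n\mu}\le\frac{\epsilon^2D_yD_\lambda}2.$$

By (21), $N(\epsilon)\le2n$. □

Taking $\kappa=\mu$ shows that Theorem 3.1(a) is sharp up to an absolute constant for small $\epsilon$. Parts (b) and (c) are sharp by (22).

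Now, suppose that only $1\le\beta^*\le K$ is known. For a class $\mathscr S$, define

$$N_{\mathscr S}(K,\epsilon)=\inf_{\beta_1>0}\ \ \sup_{\text{instances with }1\le\beta^*\le K}\ \ \inf_{\{\beta_k\}\in\mathscr S\text{ starting with }\beta_1}N(\epsilon).$$

The inner infimum allows every penalty after the first to depend on the whole instance. A lower bound on $N_{\mathscr S}$ therefore applies to every adaptive rule that fixes $\beta_1$ in advance and stays in $\mathscr S$.

**Theorem 5.2.** There are absolute positive constants $c,C_2,C_3$ such that, for $K\ge1$ and $0<\epsilon\le(2K)^{-c}$,

$$C_2K^\alpha/\epsilon^2\le N_{\mathscr S}(K,\epsilon)\le C_3K^\alpha/\epsilon^2,$$

where

- $\alpha=1$ for Class P1, provided also that $\epsilon\le\epsilon_0(\tau)$;
- $\alpha=2/3$ for each of the Classes P2$^+$ and P2$^-$;
- $\alpha=1/2$ for Class P3.

Each upper bound is attained by one sequence that depends only on $K$ and $\epsilon$. The lower bound for P1 holds already for linear programs.

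**Proof.** Take $c$ large enough that Theorem 5.1 applies for all $\kappa\le K$ and that $\epsilon\le1/100$.

For every $\beta_1$, one of the choices $\beta^*=1$ and $\beta^*=K$ gives $\mu\ge\sqrt K$. The lower bounds for P3 and P1 follow from Theorem 3.1(a), (c) and Theorem 3.2.

Consider P2$^+$. If $\beta_1\ge K^{1/3}$, take $\beta^*=1$ and apply Theorem 3.1(b), with $\mu^2\ge K^{2/3}$. If $\beta_1<K^{1/3}$, take $\beta^*=K$ and apply Theorem 3.1(a), with $\mu\ge K^{2/3}$. For P2$^-$, apply (b) with $\beta^*=K$ if $\beta_1\le K^{2/3}$, and apply (a) with $\beta^*=1$ otherwise.

The upper bound for P1 is (22) with the constant penalty $\sqrt K$. The others follow from Theorem 5.1, with $(\beta_1,\kappa)$ equal to $(K^{1/3},K^{2/3})$ for P2$^+$, to $(K^{2/3},K^{2/3})$ for P2$^-$, and to $(K^{1/2},K^{1/2})$ for P3. □

**Remark 5.1.** The lower bounds concern a single run, which is the framework of Ref. 4. Suppose instead that the method is restarted from $(y^0,\lambda^0)$ with each of the constant penalties $1,2,4,\dots$ up to $K$. By (22), an $\epsilon$-solution is then produced within $O(\epsilon^{-2}\log2K)$ iterations in total. Thus, in its worst-case dependence on $K$, every rule that adjusts the penalty during one run is exponentially worse than trial and error.

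**Remark 5.2.** Our examples depend on $\epsilon$, and $\epsilon_0(\tau)$ can be very small. The results therefore do not conflict with the experiments of Ref. 4. The sequences of Theorem 5.1 are eventually constant, so each of them satisfies (6) for some summable $\tau$. That $\tau$ depends on $\epsilon$, and Theorem 3.1(c) shows that, for large $\kappa$, it must.

## 6. Conclusions

For monotone variational inequalities and high accuracy, adjusting the penalty in one run can reduce the worst-case cost of an unknown scale from $K$ to $\sqrt K$, and no further. One-sided adjustment reaches exactly $K^{2/3}$. A summable safeguard fixed independently of the accuracy gives no asymptotic improvement over a constant penalty, even for linear programs.

We have not treated relaxation factors other than one. The lower bounds $K^{2/3}$ and $K^{1/2}$ use nonsymmetric operators, and we do not know whether they hold for convex minimization.
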